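# The Spectral Barycentre of Two Graphs with the Same Communities Can Be Disconnected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer proposed to summarize a sample of graphs by its barycentre for the Euclidean distance between normalized Laplacian spectra, and required that this barycentre inherit the communities of the sample. We show that the requirement can fail arbitrarily close to a balanced stochastic block model. For every $\theta\in(0,1)$, we raise the degrees in the expected adjacency matrix of the model by a fraction at most $\theta$, in two ways. We then determine exactly the barycentres of the two resulting graphs among all loopless weighted graphs. For suitable, arbitrarily large sizes $n$, every barycentre has at least $c\theta^3n$ connected components, and its spectrum does not depend on the edge probabilities of the model. An approximate version holds when loops are allowed. An approximate version also holds for sufficiently many unweighted graphs drawn independently from a mixture of two dense block models with small edge probabilities. In that case the barycentre can have arbitrarily many almost disconnected communities.

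## 1 Introduction, problem statement, and related work

### 1.1 The barycentre graph

Let $\mathcal S$ be the set of symmetric nonnegative $n\times n$ matrices, viewed as weighted graphs. Let $\mathcal S_0\subset\mathcal S$ be the loopless graphs, those with zero diagonal. A graph is *regular* if its row sums are all equal to one number, its *degree*.

We write $\operatorname{spec}(Z)$ for the nonincreasing vector of eigenvalues of a symmetric matrix $Z$, and $J=\mathbf 1\mathbf 1^T$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The letter $C$ denotes absolute constants.

For $A\in\mathcal S$ with degree matrix $D$, let $\widehat A=D^{-1/2}AD^{-1/2}$, with zero rows at isolated vertices. The normalized Laplacian $\mathcal L(A)=I-\widehat A$ has eigenvalues $\lambda_1(A)\le\dots\le\lambda_n(A)$. The multiplicity of $0$ is the number of connected components, where isolated vertices are never counted. We mostly work with
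$$\nu(A)=\operatorname{spec}(\widehat A)=\mathbf 1-\lambda(A).$$

Following Meyer [1], set $d(A,B)=\|\lambda(A)-\lambda(B)\|$. A sample $A^{(1)},\dots,A^{(T)}$ has mean spectrum $\bar\nu=T^{-1}\sum_t\nu(A^{(t)})$ and Fréchet function
$$F(B)=\frac1T\sum_{t=1}^T d^2(B,A^{(t)})=\|\nu(B)-\bar\nu\|^2+\sigma^2,\tag{1}$$
where $\sigma^2=T^{-1}\sum_t\|\nu(A^{(t)})-\bar\nu\|^2$.

A *barycentre* in $\mathcal S$, or in $\mathcal S_0$, is a minimizer of $F$ over that set. An *$\eta$-barycentre* comes within $\eta$ of the infimum.

### 1.2 The stochastic block model

The balanced model $\mathrm{SBM}(p,q,n)$ has $M$ communities $B_1,\dots,B_M$ of size $n/M$. Edges are independent, with probability $p$ inside a community and $q$ otherwise. We assume $0<q\le p\le1$ and set
$$P=(p-q)\sum_{k=1}^M\mathbf 1_{B_k}\mathbf 1_{B_k}^T+qJ,\qquad P^\circ=P-pI .$$
Thus $P^\circ$ is the expected adjacency matrix. The eigenvalues of $\mathcal L(P)$ are
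$$l_1=0,\qquad l_2=\dots=l_M=\frac{Mq}{p+(M-1)q},\qquad l_{M+1}=\dots=l_n=1 .$$

More generally, a symmetric $m\times m$ matrix $Q$ of probabilities defines a *block model* on $n$ vertices whenever $m$ divides $n$. It has $m$ equal blocks, and distinct vertices in blocks $i$ and $j$ are joined independently with probability $Q_{ij}$.

### 1.3 Formulation of the problem

By (1), the spectrum of a barycentre is a realizable spectrum nearest to $\bar\nu$. Meyer [1] drops the realizability constraint and combines the leading entries of $\bar\nu$ with a Soules basis of eigenvectors. For a balanced block model, the resulting Laplacian converges to that of the population mean. His experiments, which include a contact network whose block structure changes over time, suggest that the approach extends to other graphs with communities.

We ask how far this can go for the barycentre itself. *If every graph in the sample is close to the same balanced block model, does some barycentre have the communities of that model?*

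### 1.4 State of the art

Ferguson and Meyer bound the number of edges of Fréchet mean graphs [2]. They also approximate the mean by a block model when the distance uses a truncated adjacency spectrum [3]. Meyer [4] studies the inheritance of community structure under the Hamming and resistance distances.

It is noted in [1] that $\bar\nu$ may fail to be realizable. Indeed, the ordered spectra of symmetric nonnegative matrices do not form a convex set (Knudsen and McDonald [5]). The obstruction that we use, a nonnegative third moment, is classical [6]. It appears in Spector's description of the trace-zero spectra of order five [7].

These results exclude certain spectra, whereas our question requires locating the nearest realizable one. We know of no earlier example in the literature in which connected graphs have only disconnected spectral barycentres.

Our construction borrows four tools:

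- Soules bases [8, 9];
- Fiedler's method of joining nonnegative matrices along Perron vectors [10];
- diagonalization in a Walsh basis, as in Johnson and Paparella [11];
- Alon's pseudorandom triangle-free graphs [12].

### 1.5 Content of the paper: overview of the results

The answer to the question is negative. We write $KH$ for the disjoint union of $K$ copies of a graph $H$.

**Theorem 1.** *For every $\theta\in(0,1)$ there is a connected, loopless, triangle-free weighted graph $H$ on $N\le C\theta^{-3}$ vertices, with $\lambda_2(H)\ge1-\theta$, that has the following property.*

*Let $M\ge1$ and $0<q\le p\le1$. Let $K$ be a positive multiple of $M$, and let $n=KN$. There are regular graphs $E^{(1)},E^{(2)}\in\mathcal S_0$, of degree at most $\theta$ times that of $P^\circ$, such that the graphs $A^{(t)}=P^\circ+E^{(t)}$ satisfy:*

1. *$\|\mathcal L(A^{(t)})-\mathcal L(P^\circ)\|\le\theta$ for $t=1,2$.*
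2. *The barycentres of $A^{(1)},A^{(2)}$ in $\mathcal S_0$ are exactly the graphs $B\in\mathcal S_0$ with $\lambda(B)=\lambda(KH)$.*

*In particular, barycentres exist, and each has exactly $K\ge\theta^3n/C$ components.*

Every pair of vertices is joined in both sample graphs, yet for fixed $\theta$ the barycentre has linearly many components. For $K=2M$, a perturbation of size $\theta=O((M/n)^{1/3})$ suffices.

No choice of eigenvectors repairs this. If $K>M$, every barycentre has $\lambda_{M+1}(B)=0$. Weyl's inequality then gives $\|\mathcal L(B)-\mathcal L(P)\|\ge1$.

The example survives loops, perturbation of the sample, and inexact minimization.

**Theorem 2.** *In the setting of Theorem 1, take any sample whose mean spectrum is within Euclidean distance $\Delta$ of that of $A^{(1)},A^{(2)}$. Each of its $\eta$-barycentres $B$, in $\mathcal S$ or in $\mathcal S_0$, satisfies*
$$\sum_{k=1}^K\lambda_k(B)^2\le d^2(B,KH)\le C(\theta K+\Delta^2+\eta).$$

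The phenomenon also occurs for unweighted random graphs.

**Theorem 3.** *Let $K$ be a positive multiple of $M$, and let $\varepsilon\in(0,1)$. There are integers $m,T_0$ and numbers $p_0,\eta>0$ such that the following holds for all fixed $0<q\le p\le p_0$.*

*There are two block models with $m$ blocks, whose probabilities do not depend on $n$. Each is obtained from $\mathrm{SBM}(p,q,n)$ by raising some probabilities inside the communities, which multiplies the expected degrees by at most $1+\varepsilon$. Fix $T\ge T_0$ and draw $T$ graphs independently from the even mixture of the two models. For all large multiples $n$ of $m$, with probability at least $1-\varepsilon$:*

1. *Every graph in the sample has $|\lambda_k-l_k|\le\varepsilon$ for all $k$.*
2. *Every $\eta$-barycentre, in $\mathcal S$ or in $\mathcal S_0$, has $\lambda_K\le\varepsilon$ and $\lambda_{K+1}\ge1-\varepsilon$.*

By the higher-order Cheeger inequality [13], such a barycentre contains $K$ disjoint sets of conductance $O(K^2\sqrt\varepsilon)$. The sample has $M$ communities, and $K$ can be as large as we like. Section 6 gives complementary upper bounds.

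## 2 A tour of the key ideas

We use the following elementary facts throughout.

- Every $A\in\mathcal S$ has $\nu(A)\in[-1,1]^n$ and $\sum_i\nu_i^3=\operatorname{tr}\widehat A^3\ge0$.
- If $A\in\mathcal S_0$, then $\sum_i\nu_i=0$. Moreover, $\sum_i\nu_i^3=0$ exactly when $A$ is triangle-free.
- If $B\in\mathcal S$ and $Bv=v$ for a positive vector $v$, then $B=\widehat A$ for the graph with weights $v_iB_{ij}v_j$.

**Idea 1. A union of triangle-free expanders can be certified optimal.** Suppose that $\bar\nu$ has a negative third moment. Moving one eigenvalue from near $0$ to $x>0$ costs about $x^2$ in (1) and adds about $x^3$ to that moment. The best rate is obtained at $x=1$, which creates a new component. The next lemma makes this exact.

For $0<r\le1/10$, put
$$\alpha=\frac1{1+2r},\qquad \phi(x)=x-\tfrac32\alpha x^2 .$$
The function $\phi$ is increasing on $[-r,r]$, and we apply it to vectors entrywise.

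Call $G\in\mathcal S_0$ a *$(K,r)$-graph* if it is triangle-free, $\nu_i(G)=1$ for $i\le K$, and $|\nu_i(G)|<r$ for $i>K$. Its *clipped spectrum* $a(G)$ is $\nu(G)$ with the first $K$ entries replaced by $r$.

**Lemma 1.** *Let $G$ be a $(K,r)$-graph and let $a=a(G)$. Suppose that a sample has mean spectrum*
$$\bar\nu=\phi(a)+h+c\mathbf 1,$$
*where $c\in\mathbb R$ and $h\ge0$ is supported on the first $K$ coordinates. Then its barycentres in $\mathcal S_0$ are exactly the graphs with spectrum $\nu(G)$.*

*Proof.* Expansion at $x=a_i$ gives
$$(x-\phi(a_i))^2-\alpha x^3=(a_i-\phi(a_i))^2-\alpha a_i^3+\alpha(x-a_i)^2\big(1-x+2(r-a_i)\big).$$
Let $\nu^*=\nu(G)$. The last term vanishes at $x=\nu_i^*$, because either $\nu_i^*=a_i$, or $\nu_i^*=1$ and $a_i=r$.

Set $z=\phi(a)+h$. Since $\sum_i(\nu_i^*)^3=0$, every $\nu\in\mathbb R^n$ satisfies
$$\begin{aligned}\|\nu-z\|^2-\|\nu^*-z\|^2={}&\alpha\sum_i\nu_i^3+\alpha\sum_i(\nu_i-a_i)^2\big(1-\nu_i+2(r-a_i)\big)\\&+2\sum_ih_i(1-\nu_i).\end{aligned}\tag{2}$$

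If $\nu$ is the spectrum of a graph, all three sums are nonnegative. If the graph is loopless, then $\sum_i\nu_i=\sum_i\nu_i^*=0$, so replacing $z$ by $z+c\mathbf 1$ does not change the left side. Hence $G$ is a barycentre.

For any other barycentre the right side of (2) vanishes. This forces $\nu_i=a_i$ for $i>K$, and $\sum_i\nu_i^3=0$. It follows that $\sum_{i\le K}\nu_i^3=K$, and so $\nu=\nu^*$. ∎

**Idea 2. The clipped spectrum can be a sum of two graph spectra.** To apply Lemma 1 we must write $\phi(a)$, up to a constant, as $\operatorname{spec}(X)+\operatorname{spec}(Y)$ for two regular graphs of small degree.

We start from an identity between three vectors of length 16. The spectrum of a pentagon, five edges and an isolated vertex is the sum of a bipartite spectrum and the spectrum of a graph with all weights positive. Positivity leaves room for perturbations. We use that room to absorb the small eigenvalues of Alon's graph, one for each group of 16 vertices.

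**Idea 3. Opposite eigenvalues remove the loops.** The groups of 16 eigenvalues have different traces, which would put loops in $X$. However, one can add small pairs $\pm w_j$ to the spectrum of a triangle-free graph at will. We give $+w_j$ to one group and $-w_j$ to its predecessor in a cyclic order. A fixed point argument in one dimension then equalizes the traces.

### 2.1 Organization of the paper

Section 3 collects what we need about Soules and Walsh bases. Section 4 constructs $H$, $X$ and $Y$, and Section 5 proves the theorems. Section 6 discusses their scope. Three technical lemmata are proved in Section 7.

## 3 Soules bases and Walsh bases

### 3.1 Adding opposite eigenvalues

**Lemma 2** (see [8, 9]). *Every list of nonnegative numbers is the spectrum of a symmetric nonnegative matrix whose row sums all equal the largest number in the list.*

We call this the *Soules matrix* of the list.

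**Lemma 3.** *Let $G$ be loopless and triangle-free, with no isolated vertex. Let $0\le w_1,\dots,w_k\le\widehat G_{ij}$ for some edge $ij$. Then there is a graph with the same three properties, and $2k$ more vertices, whose spectrum is $\nu(G)$ together with $\pm w_1,\dots,\pm w_k$.*

*Proof.* In the matrix $\widehat G$, replace each of $i$ and $j$ by an independent set of $k+1$ twins. Divide the weights from the twins to all other vertices by $\sqrt{k+1}$. Between the two sets of twins, place the Soules matrix of $(\widehat G_{ij},w_1,\dots,w_k)$.

On vectors that are constant on each set of twins, the new matrix is orthogonally equivalent to $\widehat G$. On the orthogonal complement its eigenvalues are $\pm w_1,\dots,\pm w_k$.

The positive fixed vector of $\widehat G$ lifts to a positive fixed vector, so the new matrix is a normalized adjacency matrix with no zero row. Its graph maps homomorphically to $G$, so it has no loop and no triangle. ∎

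### 3.2 An identity on sixteen points

Let $s=(\sqrt5-1)/6$, so that $0<s<1/4$. The adjacency eigenvalues of the pentagon are
$$2,\quad 3s,\quad 3s,\quad -1-3s,\quad -1-3s .$$
Let $f\in\mathbb R^{16}$ be the sorted list of these five numbers, one zero, and the five pairs
$$\pm(3s+\tfrac34),\quad\pm(3s+\tfrac12),\quad\pm(3s+\tfrac14),\quad\pm2s,\quad\pm s.$$
Note that $f_1=2$, $f_8=s$ and $f_{10}=-s$.

**Lemma 4.** *There are vectors $x,y\in\mathbb R^{16}$ with $x+y=f$, a number $\delta_0\in(0,1)$, and an orthonormal basis $\chi_1=\mathbf 1/4,\chi_2,\dots,\chi_{16}$ with entries $\pm1/4$, such that:*

1. *$y=\operatorname{spec}(Y_0)$ for a regular loopless graph $Y_0$ of degree $y_1\in(0,1)$.*
2. *If $\|x'-x\|_\infty\le\delta_0$, then $\sum_ix_i'\chi_i\chi_i^T$ has positive off-diagonal entries.*
3. *If $y_i>y_k$, then $x_i-x_k>2\delta_0$.*
4. *If $y_i\ne0$, then $x_i$ has the sign of $y_i$ and $|x_i|>\delta_0$.*

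*Proof.* Consider the following decomposition $f=x^0+y^0$.

| $i$ | $f_i$ | $x^0_i$ | $y^0_i$ |
|---|---|---|---|
| 1 | $2$ | $5/4-s$ | $3/4+s$ |
| 2 | $3s+3/4$ | $2s$ | $3/4+s$ |
| 3 | $3s+1/2$ | $s$ | $1/2+2s$ |
| 4 | $3s+1/4$ | $s$ | $1/4+2s$ |
| 5, 6 | $3s$ | $s$ | $2s$ |
| 7 | $2s$ | $s$ | $s$ |
| 8 | $s$ | $s$ | $0$ |
| 9 | $0$ | $0$ | $0$ |
| 10 | $-s$ | $0$ | $-s$ |
| 11 | $-2s$ | $0$ | $-2s$ |
| 12 | $-3s-1/4$ | $-1/4-s$ | $-2s$ |
| 13 | $-3s-1/2$ | $-1/4-s$ | $-1/4-2s$ |
| 14 | $-3s-3/4$ | $-1/4-s$ | $-1/2-2s$ |
| 15, 16 | $-3s-1$ | $-1/4-2s$ | $-3/4-s$ |

Since $s<1/4$, both $x^0$ and $y^0$ are nonincreasing. Also $x_i^0y_i^0\ge0$ and $y^0_{17-i}=-y^0_i$.

If $S$ is the Soules matrix of $y^0_1,\dots,y^0_8$, then $y^0$ is the spectrum of the regular loopless graph $\begin{pmatrix}0&S\\S&0\end{pmatrix}$.

We realize $x^0$ by a weighted Clebsch graph plus a complete graph, written as a Cayley graph of $\mathbb F_2^5/\langle(1,1,1,1,1)\rangle$. Put
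$$g_0=\tfrac1{16}-\tfrac s4>0,\qquad g_1=\tfrac1{16}+\tfrac{3s}4,\qquad g_2=\tfrac1{16}+\tfrac s4 .$$
Give weight $g_0$ to every nonzero group element. Add $g_1$ on the first three unit vectors, and $g_2$ on the last two.

The characters correspond to sign vectors in $\{\pm1\}^5$ with an even number of minus signs. Say that a character has type $(b,b')$ if it has $b$ minus signs in the first three places and $b'$ in the last two. The eigenvalues are as follows.

| type | multiplicity | eigenvalue |
|---|---|---|
| $(0,0)$ | 1 | $3g_1+2g_2+15g_0=5/4-s$ |
| $(0,2)$ | 1 | $3g_1-2g_2-g_0=2s$ |
| $(1,1)$ | 6 | $g_1-g_0=s$ |
| $(2,0)$ | 3 | $-g_1+2g_2-g_0=0$ |
| $(2,2)$ | 3 | $-g_1-2g_2-g_0=-1/4-s$ |
| $(3,1)$ | 2 | $-3g_1-g_0=-1/4-2s$ |

Let the $\chi_i$ be the normalized characters in this order. Then all off-diagonal entries of $\sum_ix_i^0\chi_i\chi_i^T$ are at least $g_0$.

Take $x=x^0+\kappa y^0$ and $y=(1-\kappa)y^0$, with $\kappa\in(0,1)$ small enough that these entries stay positive. Now $y_i>y_k$ implies $x_i>x_k$, and $y_i\neq0$ implies $x_iy_i>0$. All four assertions hold once $\delta_0$ is small enough. ∎

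## 4 The construction of the barycentre graph

### 4.1 Two ingredients

**Lemma 5** (Alon [12]). *For every $N_0=8^k$, with $k\ge2$ not divisible by $3$, there is a regular triangle-free simple graph on $N_0$ vertices whose normalized adjacency matrix $H_0$ satisfies $\|H_0-J/N_0\|\le CN_0^{-1/3}$.*

The next lemma implements Idea 3. It is proved in Section 7.1.

**Lemma 6.** *Let $0<2\omega<w_0\le1/12$. Let $e_1,\dots,e_L\in[-\omega,\omega]$ have sum zero. After reordering the $e_j$, there are $w_1,\dots,w_L\in[w_0-2\omega,w_0+2\omega]$ such that, with $w_{L+1}=w_1$, the quantity*
$$\phi(w_j)+\phi(-w_{j+1})+e_j$$
*does not depend on $j$.*

### 4.2 Splitting the clipped spectrum

**Proposition 1.** *For every sufficiently small $u>0$ there are an even integer $N\in[u^{-3},Cu^{-3}]$, a number $r\le3u$, a connected $(1,r)$-graph $H$ on $N$ vertices, and regular loopless graphs $X,Y$ on $N$ vertices, of degrees at most $3u$, such that*
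$$\operatorname{spec}(X)+\operatorname{spec}(Y)=\phi(a(H))+c\mathbf 1,\qquad |c|\le Cu^2 .$$
*Moreover, corresponding entries of $\operatorname{spec}(X)$ and $\operatorname{spec}(Y)$ have a nonnegative product.*

*Proof.* Fix the absolute constant $\delta=\min(\delta_0,s)/120$, and set $r=(2+\delta)u$.

**Step 1: all eigenvalues except the adjustable pairs.** By Lemma 5, choose $H_0$ with
$$u^{-3}\le N_0\le Cu^{-3},\qquad \|H_0-J/N_0\|\le\delta u/3 .$$
Put $L=N_0-5$. Since $8$ divides $N_0$, there are sign vectors $v_1,\dots,v_4$ orthogonal to each other and to $\mathbf 1$. Let $\xi_1,\dots,\xi_4$ be the eigenvalues of the pentagon other than $2$, and let
$$R=J+u\sum_{k=1}^4\xi_kv_kv_k^T .$$
We have $\sum_k|\xi_k|<5$, so $R$ has positive entries for small $u$.

The entrywise product
$$H_0\circ R=H_0+u\sum_k\xi_k\operatorname{diag}(v_k)H_0\operatorname{diag}(v_k)$$
is therefore a connected triangle-free graph. It is within $(1+5u)\delta u/3\le2\delta u/3$ of $R/N_0$ in operator norm. The eigenvalues of $R/N_0$ are $1$, the four numbers $u\xi_k$, and $L$ zeros.

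Form the disjoint union of $H_0\circ R$ with the following pieces:

- $L-1$ pentagons with edge weight $u$;
- $L$ edges of weight $uw$, for each $w\in\{3s+\frac34,\,3s+\frac12,\,3s+\frac14,\,2s\}$.

Join each piece to $H_0\circ R$ by one edge of very small weight. This creates no cycle. Then divide the matrix by its Perron root, which is $1+O(\delta u)$. The division moves the other eigenvalues by $O(\delta u^2)$.

The result is the normalized adjacency matrix of a connected, loopless, triangle-free graph $H_1$ on $14L$ vertices. For small $u$, all its eigenvalues other than $1$ lie in $(-r,r)$.

Replace the eigenvalue $1$ by $r$. It takes the place of the missing $L$-th copy of $2u$. The resulting list can be arranged as an array with
$$|a_{j,i}-uf_i|\le\delta u,\qquad 1\le j\le L,\quad i\in\{1,\dots,16\}\setminus\{8,10\}.$$

**Step 2: the adjustable pairs.** Define
$$x_{j,i}=\phi(a_{j,i})-uy_i.\tag{3}$$
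For small $u$ we have $|x_{j,i}-ux_i|\le2\delta u$.

Let $S$ be the Soules matrix of the positive list $(x_{j,1})_{j\le L}$. Its diagonal entries are convex combinations of its eigenvalues, so $|S_{jj}-ux_1|\le2\delta u$. Put
$$t_j=S_{jj}+\sum_{i\notin\{1,8,10\}}x_{j,i},\qquad e_j=t_j-\frac1L\sum_kt_k .$$
Each $t_j$ has 14 terms, so $|e_j|\le56\delta u$.

Apply Lemma 6 with $\omega=56\delta u$ and $w_0=su$. Reorder the rows of the array, and the rows and columns of $S$, as the lemma prescribes. Set
$$a_{j,8}=w_j,\qquad a_{j,10}=-w_{j+1},$$
and define $x_{j,8}$ and $x_{j,10}$ by (3). For small $u$,
$$|x_{j,i}-ux_i|\le113\,\delta u\quad\text{for all } j,i,\tag{4}$$
and
$$S_{jj}+\sum_{i=2}^{16}x_{j,i}\quad\text{does not depend on } j.\tag{5}$$

We have $0<w_j<2su<u/2$, while a pentagon edge has weight at least $u/2$ in $\widehat H_1$. Lemma 3 therefore adds the pairs $\pm w_j$ to the spectrum of $H_1$.

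This gives a $(1,r)$-graph $H$ on $N=16L$ vertices. It is connected, because it has no isolated vertex and its eigenvalue $1$ is simple. Its clipped spectrum is the full array $(a_{j,i})$, sorted.

**Step 3: the graphs $X$ and $Y$.** Let $Y=u\,I_L\otimes Y_0$, and
$$X_0=S\otimes\chi_1\chi_1^T+\sum_{i=2}^{16}\operatorname{diag}(x_{1,i},\dots,x_{L,i})\otimes\chi_i\chi_i^T .$$
The eigenvalues of $X_0$ are the $x_{j,i}$, and its row sums are constant. Its off-diagonal $16\times16$ blocks are $S_{jk}J/16\ge0$. Its $j$-th diagonal block is
$$S_{jj}\chi_1\chi_1^T+\sum_{i\ge2}x_{j,i}\chi_i\chi_i^T .$$
By (4) and Lemma 4(2), this block has positive off-diagonal entries.

The entries of each $\chi_i$ are $\pm1/4$. Hence (5) shows that all diagonal entries of $X_0$ have one common value, which we call $-c$. Thus $X=X_0+cI$ is a regular loopless graph.

The entries of $y$ sum to $0$, and those of $a(H)$ sum to $r-1$. Taking the trace of $X_0$ gives
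$$c=\frac{1-r}N+\frac{3\alpha}{2N}\sum_{j,i}a_{j,i}^2=O(u^2).$$
For small $u$, each eigenvalue $x_{j,i}+c$ of $X$ is therefore within $\delta_0u$ of $ux_i$. In particular, $X$ has degree at most $3u$, and so does $Y$.

By Lemma 4(3), a single permutation sorts both arrays $(x_{j,i}+c)$ and $(uy_i)$. It then also sorts their sum, which is $(\phi(a_{j,i})+c)$ by (3). Since $\phi$ is increasing on $[-r,r]$, this proves the identity. The statement about signs follows from Lemma 4(4). ∎

## 5 The barycentre of the sample

### 5.1 Proof of Theorem 1

Apply Proposition 1 with $u=c_0\theta$, where $c_0\le1/12$ is a small absolute constant. Place $K/M$ disjoint copies of $X$, or of $Y$, in each community. This gives regular graphs
$$Z_1=I_K\otimes X,\qquad Z_2=I_K\otimes Y,$$
of degrees $\rho_1,\rho_2\le3u$. Let $d^\circ$ be the degree of $P^\circ$, and define
$$E^{(t)}=\frac{2d^\circ}{1-2\rho_t}\,Z_t.\tag{6}$$
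The degree of $E^{(t)}$ is at most $12u\,d^\circ\le\theta d^\circ$. The graph $A^{(t)}$ has degree $d^\circ/(1-2\rho_t)$, so
$$\widehat A^{(t)}=(1-2\rho_t)\frac{P-pI}{d^\circ}+2Z_t .$$
This matrix is within $4\rho_t\le\theta$ of $P^\circ/d^\circ$, which proves assertion 1.

The matrix $P$ is positive semidefinite, and its range lies in the span of the $\mathbf 1_{B_k}$. That span lies in the top eigenspace of $Z_t$. Hence the sorted spectra add:
$$\nu(A^{(t)})=2\operatorname{spec}(Z_t)+\frac{1-2\rho_t}{d^\circ}\big(\operatorname{spec}(P)-p\mathbf 1\big).$$
Averaging over $t$ and using Proposition 1, we obtain
$$\bar\nu=\phi(a(KH))+h+c'\mathbf 1.\tag{7}$$
Here $h$ is a positive multiple of $\operatorname{spec}(P)$, so it is nonnegative and supported on the first $M\le K$ coordinates. Since $p/d^\circ\le1/(N-1)$, we also have $|c'|\le Cu^2$.

The graph $KH$ is a $(K,r)$-graph, so Lemma 1 proves assertion 2. ∎

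### 5.2 Proof of Theorem 2

We use a quantitative form of Lemma 1, proved in Section 7.2.

**Lemma 7.** *Let $G$ be a $(K,r)$-graph and let $a=a(G)$. Suppose that $\bar\nu=a+h+e$, where $h\ge0$ is supported on the first $K$ coordinates. Then every $\eta$-barycentre $B$, in $\mathcal S$ or in $\mathcal S_0$, satisfies*
$$d^2(B,G)\le C\Big(\|e\|^2+\sum_ia_i^4+\eta\Big).$$

Take $G=KH$. The entries of $a$ are $O(u)$, and those of $\phi(a)-a+c'\mathbf 1$ are $O(u^2)$. By (7), the lemma applies with
$$\|e\|^2+\sum_ia_i^4\le C(nu^4+\Delta^2).$$
Since $n=KN\le CKu^{-3}$, we have $nu^4\le CK\theta$. Finally, $\lambda_k(KH)=0$ for $k\le K$, which gives the first inequality of the theorem. ∎

### 5.3 Proof of Theorem 3

For $v\in\mathbb R^m$ and $n\ge2m$, define
$$\operatorname{pad}(v)=\big(\max(v,0),\,0,\dots,0,\,\min(v,0)\big)\in\mathbb R^n .$$
If $v$ is nonincreasing, this is $v$ with $n-m$ zeros inserted in order. The map is 1-Lipschitz. It commutes with averaging two vectors whose corresponding entries have nonnegative products.

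Call $\beta\in\mathbb R^n$ a *symmetric bulk* if it is nonincreasing, $\beta_{n+1-i}=-\beta_i$, and $\|\beta\|_\infty=O(n^{-1/2})$. The implied constant may depend on the model. The following lemma is proved in Section 7.3.

**Lemma 8.**

1. *Let $R,W$ be symmetric matrices with $\operatorname{rank}R\le m$. Then*
$$\|\operatorname{spec}(R+W)-\operatorname{spec}(R)-\operatorname{spec}(W)\|\le4\sqrt m\,\|W\|.$$
2. *Let $Q$ be a fixed symmetric $m\times m$ matrix with entries in $(0,1]$ and constant row sums. There is a deterministic symmetric bulk $\beta$ such that a graph $A$ drawn from the block model of $Q$ satisfies, in probability as $n\to\infty$,*
$$\|\nu(A)-\operatorname{pad}(\nu(Q))-\beta\|\to0 .$$

**The two models.** Let $\theta$ be small in terms of $K$ and $\varepsilon$, and put $m=KN$. Carry out the construction of Section 5.1 on $m$ vertices, with $P$ and its degree in place of $P^\circ$ and $d^\circ$. Call the resulting matrices $Q^{(t)}=P+E^{(t)}$.

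Their entries are at most $p(1+m)$, so they are probabilities when $p\le p_0=1/(1+m)$. Their block models are obtained from $\mathrm{SBM}(p,q,n)$ by raising probabilities inside the communities. The expected degrees grow by a factor at most $1+2\theta$.

Write $\nu^{(t)}=\nu(Q^{(t)})$ and $a=a(KH)$. As in Section 5.1,
$$\|\widehat Q^{(t)}-\widehat P\|\le\theta,\qquad \tfrac12(\nu^{(1)}+\nu^{(2)})=\phi(a)+h+c\mathbf 1 .$$
The first relation and Lemma 8(2) give assertion 1, with probability tending to one.

By Proposition 1, corresponding entries of $\nu^{(1)}$ and $\nu^{(2)}$ have nonnegative products. Extending $h$ by zeros, we get
$$\Big\|\tfrac12\operatorname{pad}(\nu^{(1)})+\tfrac12\operatorname{pad}(\nu^{(2)})-\operatorname{pad}(a)-h\Big\|^2\le Cmu^4\le CK\theta.\tag{8}$$

**The mean spectrum.** Let $\tau$ be the fraction of the sample drawn from the first model. By Lemma 8(2),
$$\bar\nu=\tau\operatorname{pad}(\nu^{(1)})+(1-\tau)\operatorname{pad}(\nu^{(2)})+\bar\beta+o(1)$$
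in Euclidean norm, in probability. Here $\bar\beta$ is a convex combination of two symmetric bulks, so it is a symmetric bulk.

Replacing $\tau$ by $1/2$ changes the right side by a vector of squared norm at most $4m(\tau-\frac12)^2$. This quantity has mean $m/T$. If $T\ge T_0=\lceil2m/(\theta\varepsilon)\rceil$, it is at most $\theta$ with probability at least $1-\varepsilon/2$. By (8), with probability at least $1-\varepsilon/2-o(1)$,
$$\|\bar\nu-\operatorname{pad}(a)-\bar\beta-h\|^2\le CK\theta.\tag{9}$$

**The comparison graph.** Discard the first $m/2$ and the last $m/2$ entries of $\bar\beta$. What remains consists of opposite pairs of size $O(n^{-1/2})$. For large $n$, Lemma 3 adds these pairs to the spectrum of $KH$. We obtain a $(K,r)$-graph $G$ on $n$ vertices.

Apply Lemma 8(1) to $W=\operatorname{diag}(\bar\beta)$ and to the diagonal matrix $R$ that carries $a$ in the $m$ discarded positions. The discarded entries have norm $o(1)$, so
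$$\|a(G)-\operatorname{pad}(a)-\bar\beta\|=o(1).$$
Also $\sum_ia_i(G)^4\le CK\theta+O(1/n)$.

By (9) and Lemma 7 with $\eta=\theta$, every $\eta$-barycentre $B$ satisfies $d^2(B,G)\le CK\theta$. Since $\lambda_K(G)=0$ and $\lambda_{K+1}(G)\ge1-\theta$, assertion 2 follows when $\theta$ is a sufficiently small multiple of $\varepsilon^2/K$. ∎

**Remark.** Relabel each graph of the sample by a uniformly random permutation inside each community. No spectrum changes, and the edge marginals become exactly those of a balanced model $\mathrm{SBM}(p',q,n)$, for some $p'\ge p$. Thus the failure can occur even when the population mean is itself that of a balanced block model.

## 6 Discussion

The examples can be compared with a simple upper bound. The average of $F$ over the graphs of a loopless sample is $2\sigma^2$. By (1), every $\eta$-barycentre therefore satisfies
$$\|\nu(B)-\bar\nu\|^2\le\sigma^2+\eta.\tag{10}$$
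This has two consequences.

First, two models are needed in Theorem 3. For a sample of fixed size from a single model as in Lemma 8(2), $\sigma$ tends to zero in probability. The spectrum of an $\eta$-barycentre is then within $\sqrt\eta+o(1)$ of that of each graph in the sample.

Second, suppose that every Laplacian in the sample is within $\theta$ of $\mathcal L(P^\circ)$ in operator norm. Then (10) gives $d(B,P^\circ)\le2\theta\sqrt n$ for every barycentre, so there are at most $M+4\theta^2n$ components. The eigenvalues of the model are thus inherited when $\theta=o(n^{-1/2})$. Theorem 1 shows that, for fixed $M$, this can fail at order $n^{-1/3}$. We do not determine the exact exponent here. Nor do we extend Theorem 3 to sparse block models.

Our results do not contradict the convergence proved in [1] for a single balanced block model, and the estimator of [1] may remain a useful summary beyond that setting. They show that minimizing the Fréchet function and preserving communities are incompatible goals in general, already for mixtures of two nearby block models.

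The normalization of the Laplacian matters. For the combinatorial Laplacian $D-A$, every nondecreasing list that starts at zero is the spectrum of a weighted graph [14]. The mean spectrum is then always realizable, and a barycentre of connected graphs is connected.

## 7 Additional proofs

### 7.1 Proof of Lemma 6

Order the $e_j$ greedily. Take a nonpositive term when the current partial sum is nonnegative, and a positive term otherwise. This is possible because the total is zero. The partial sums $b_j=e_1+\dots+e_{j-1}$ then lie in $[-\omega,\omega]$, and $b_1=b_{L+1}=0$.

Let $\gamma=3\alpha/2\le3/2$ and $\psi(w)=-\phi(-w)=w+\gamma w^2$. The inverse of $\psi$ is increasing and 1-Lipschitz on $[0,\infty)$. For $|t|\le2\omega$, define
$$w(t)=\psi^{-1}\big(\psi(w_0)+t\big),\qquad g(t)=2\gamma\big(w(t)^2-w_0^2\big).$$
Then $|w(t)-w_0|\le2\omega$ and $g(0)=0$. Moreover,
$$0\le g'(t)\le4\gamma w(t)\le12w_0\le1 .$$

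It follows that, for $\zeta\in[-\omega,\omega]$, the number
$$\Phi_j(\zeta)=\zeta-g(\zeta+b_j)$$
is a convex combination of $\zeta$ and $-b_j$. So each $\Phi_j$ maps $[-\omega,\omega]$ continuously into itself, and $\Phi_L\circ\dots\circ\Phi_1$ has a fixed point $\zeta_1$.

Set $\zeta_{j+1}=\Phi_j(\zeta_j)$ and $w_j=w(\zeta_j+b_j)$. Then $w_{L+1}=w_1$, and
$$\psi(w_{j+1})-\psi(w_j)=e_j-2\gamma(w_j^2-w_0^2).$$
Since $\phi(w)=\psi(w)-2\gamma w^2$, this says that
$$\phi(w_j)+\phi(-w_{j+1})+e_j=-2\gamma w_0^2 .\qquad∎$$

### 7.2 Proof of Lemma 7

Let $\nu=\nu(B)$, $\nu^*=\nu(G)$ and $z=\phi(a)+h$. Let $\mathcal E$ be the common value of the two sides of (2).

Let $K'$ be the number of entries of $\nu$ that exceed $1/2$. For $i\le K'$ we have $\nu_i-a_i\ge2/5$, and for $i>K'$ we have $1-\nu_i\ge1/2$. Hence (2) gives
$$\sum_i\nu_i^3+\sum_{i\le K'}(1-\nu_i)+\sum_{i>K'}(\nu_i-a_i)^2\le C\mathcal E,\tag{11}$$
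and each of the three sums is nonnegative.

Define $\tilde\nu_i=1$ for $i\le K'$ and $\tilde\nu_i=a_i$ for $i>K'$. By (11), $\|\nu-\tilde\nu\|^2\le C\mathcal E$. For $x\in[-1,1]$ we have
$$1-x^3\le3(1-x),\qquad |x^3-a_i^3|\le C\big(a_i^4+(x-a_i)^2\big).$$
Together with (11), these inequalities yield
$$\Big|\sum_i\tilde\nu_i^3\Big|\le C\Big(\mathcal E+\sum_ia_i^4\Big).$$

The vectors $\tilde\nu$ and $\nu^*$ differ in exactly $|K-K'|$ coordinates. One of the two vectors equals $1$ on all these coordinates, and the other lies in $[-r,r]$ there. Since $\sum_i(\nu^*_i)^3=0$,
$$(1-r^3)\,|K-K'|\le\Big|\sum_i\tilde\nu_i^3\Big|,\qquad \|\tilde\nu-\nu^*\|^2\le(1+r)^2|K-K'|.$$
We conclude that
$$\|\nu-\nu^*\|^2\le C\Big(\mathcal E+\sum_ia_i^4\Big).\tag{12}$$

Now write $\bar\nu=z+e'$, where $e'=e+a-\phi(a)$. Then $\|e'\|^2\le C(\|e\|^2+\sum_ia_i^4)$.

The graph $G$ belongs to both $\mathcal S$ and $\mathcal S_0$, so $\|\nu-\bar\nu\|^2\le\|\nu^*-\bar\nu\|^2+\eta$. Expanding the squares gives
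$$\mathcal E\le2\|e'\|\,\|\nu-\nu^*\|+\eta .$$
Substitute this in (12), and absorb the cross term into the left side by the arithmetic–geometric mean inequality. ∎

### 7.3 Proof of Lemma 8

**Part 1.** Let $\beta=\operatorname{spec}(W)$ and $\omega=\|W\|$. By Weyl's inequality, every coordinate of the difference is at most $2\omega$ in absolute value. So the first $m$ and the last $m$ coordinates contribute at most $8m\omega^2$ to the squared norm.

For the other indices $i$, the $i$-th eigenvalue of $R$ is zero. By interlacing, the $i$-th eigenvalue of $R+W$ lies in $[\beta_{i+m},\beta_{i-m}]$, as does $\beta_i$. These intervals have length at most $2\omega$ each, and total length at most $4m\omega$. They contribute at most another $8m\omega^2$.

**Part 2.** Let $R=Q\otimes J_{n/m}$, and let $d_n=\Theta(n)$ be its row sum. Then $\operatorname{spec}(R/d_n)=\operatorname{pad}(\nu(Q))$. Put $W=A-\mathbb E A$.

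By Hoeffding's inequality, with probability tending to one, all degrees of $A$ are $(1+o(1))d_n$. In addition, $\|A\|_F\le n$, and $R-\mathbb EA$ is a diagonal matrix with bounded entries. Hence, in probability,
$$\big\|\widehat A-(R+W)/d_n\big\|_F\to0.\tag{13}$$

Above its diagonal, $W$ has independent, centred, bounded entries with a fixed block variance profile. We use two standard facts about such matrices.

- With probability tending to one, $\|W\|\le C\sqrt n$ [15, Corollary 4.4.8].
- The empirical eigenvalue distribution of $W/\sqrt n$ converges weakly, in probability, to a deterministic compactly supported law whose odd moments vanish [16].

The limit law is therefore symmetric. By the first fact, the convergence also holds in the quadratic Wasserstein distance.

Let $\beta_i$ be $\sqrt n/d_n$ times the average, over $[(i-1)/n,i/n]$, of the nonincreasing quantile function of the limit law. Then $\beta$ is a symmetric bulk. The norm $\|\operatorname{spec}(W/d_n)-\beta\|$ is at most $n/d_n$ times the Wasserstein distance above, so it tends to zero in probability.

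The claim now follows from part 1, (13), and the Hoffman–Wielandt inequality. ∎

## References

1. F. G. Meyer, *The spectral barycentre of a set of graphs with community structure*, arXiv:2502.00038.
2. D. Ferguson and F. G. Meyer, *On the number of edges of the Fréchet mean and median graphs*, arXiv:2105.14397.
3. D. Ferguson and F. G. Meyer, *Theoretical analysis and computation of the sample Fréchet mean for sets of large graphs based on spectral information*, arXiv:2201.05923.
4. F. G. Meyer, *When does the mean network capture the topology of a sample of networks?*, arXiv:2408.03461.
5. C. Knudsen and J. J. McDonald, *A note on the convexity of the realizable set of eigenvalues for nonnegative symmetric matrices*, Electron. J. Linear Algebra 8 (2001).
6. R. Loewy and D. London, *A note on an inverse problem for nonnegative matrices*, Linear Multilinear Algebra 6 (1978).
7. O. Spector, *A characterization of trace zero symmetric nonnegative 5×5 matrices*, Linear Algebra Appl. 434 (2011).
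8. G. W. Soules, *Constructing symmetric nonnegative matrices*, Linear Multilinear Algebra 13 (1983).
9. L. Elsner, R. Nabben and M. Neumann, *Orthogonal bases that lead to symmetric nonnegative matrices*, Linear Algebra Appl. 271 (1998).
10. M. Fiedler, *Eigenvalues of nonnegative symmetric matrices*, Linear Algebra Appl. 9 (1974).
11. C. R. Johnson and P. Paparella, *Perron spectratopes and the real nonnegative inverse eigenvalue problem*, Linear Algebra Appl. 493 (2016).
12. N. Alon, *Explicit Ramsey graphs and orthonormal labelings*, Electron. J. Combin. 1 (1994), R12.
13. J. R. Lee, S. Oveis Gharan and L. Trevisan, *Multiway spectral partitioning and higher-order Cheeger inequalities*, J. ACM 61 (2014).
14. K. Devriendt, R. Lambiotte and P. Van Mieghem, *Constructing Laplacian matrices with Soules vectors: inverse eigenvalue problem and applications*, preprint, 2019.
15. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
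16. Y. Zhu, *A graphon approach to limiting spectral distributions of Wigner-type matrices*, Random Structures Algorithms 56 (2020).
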